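# Nonparametric identification of a stochastic volatility model from the law of one return

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $dX_t=\sqrt{V_t}\,dB_t$, where $V$ is a stationary scalar diffusion independent of $B$, and fix $\delta>0$. We prove that the law of the single random variable $X_\delta$ determines both the drift and the diffusion coefficient of $V$ on the whole state space. The class of models contains every stationary diffusion with smooth coefficients and a nondegenerate reflecting lower barrier. It also contains an infinite dimensional family of square-root diffusions around the Cox–Ingersoll–Ross process. For diffusions reflected on a compact interval, we deduce that both coefficients can be consistently estimated from returns whose order has been lost.

## 1 Introduction

We study the model
$$dX_t=\sqrt{V_t}\,dB_t,\quad X_0=0,\qquad dV_t=b(V_t)\,dt+\sigma(V_t)\,dW_t,\tag{1}$$
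where $B$ and $W$ are Brownian motions and $V$ is nonnegative, stationary and independent of $B$. The functions $b$ and $\sigma^2$ are unknown.

Comte, Genon-Catalot and Rozenholc (2007) estimate them by regressions between successive realized variances $\hat{\bar V}_i$, each built from $k$ returns, as the sampling step tends to zero. Their information thus comes from serial dependence. The marginal law of $\hat{\bar V}_0$ serves only as a design distribution. When discussing their Assumption [A5], they show that this law, like that of the integrated volatility
$$\bar V_0=\frac1\delta\int_0^\delta V_s\,ds$$
over a short window, is close to the stationary law of $V$.

We ask what information lies in the discrepancy between the laws of $\bar V_0$ and $V_0$. The stationary density $p$ gives only one relation, $2bp=(\sigma^2p)'$, between the two unknown functions. The density of $\bar V_0$, or of $X_\delta$, is again one function of one variable, so one would expect the same ambiguity. We prove that there is none: **for each fixed $\delta>0$, the law of $X_\delta$ determines $b$ and $\sigma^2$.**

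The earlier results known to us use more data or recover less.

- For a directly observed diffusion, Hansen, Scheinkman and Touzi (1998) and Gobet, Hoffmann and Reiß (2004) recover both coefficients from the joint law of $(V_0,V_\delta)$. Nickl (2024) treats a multidimensional version.
- In model (1), Genon-Catalot, Jeantheau and Larédo (2000) study parametric inference at a fixed step. Van Es, Spreij and van Zanten (2003) and Comte and Genon-Catalot (2006) use the marginal law of the returns, with $\delta\to0$, to estimate $p$.
- Bal and Chou (2004) recover one coefficient from exit time laws when the other is known.
- Yu and Li (2026) identify both coefficients from the whole flow of marginals of a generic nonstationary initial law.
- Kow and Kow (2026) identify $\sigma$, for a known linear drift, from option prices on an open set of times, spot prices and spot variances.

Our method starts from the Laplace transform of $\bar V_0$, which is a sum over the spectrum of a Feynman–Kac operator. Each term extends to a complex sector so wide that the sum determines every term. One function of one variable therefore yields a whole sequence of such functions, and their semiclassical limit gives first $\sigma^2$, then $b$.

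The tools are classical. Scaling and analyticity in a coupling constant go back to Simon (1970) and Aguilar and Combes (1971), and the weighted estimates are those of Agmon (1982). The Phragmén–Lindelöf step is a Watson–Carlson uniqueness theorem; see Bennewitz (2001) for a related argument in inverse spectral theory. For Abel inversion of semiclassical data, see Colin de Verdière (2011).

Section 2 states the assumptions and Section 3 the identification results. Section 4 defines an estimator and Section 5 gives examples. The proofs are in Section 6.

## 2 The assumptions

### 2.1 Assumptions on the model

The state space has endpoints $0\le r_0<r_1\le\infty$, and $R=r_1-r_0$.

**[H1]** There are $\gamma\in[0,1]$, a positive function $A_0\in C^2([0,R))$, a function $b_0\in C^1([0,R))$ and a constant $c\ge\gamma A_0(0)$ such that
$$\sigma^2(r_0+v)=2v^\gamma A_0(v),\qquad b(r_0+v)=v^{\gamma-1}\big(c+vb_0(v)\big),\qquad 0<v<R.$$

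**[H2]** The speed density $\sigma^{-2}\exp\int 2b/\sigma^2$ is integrable. Accessible endpoints are instantaneously reflecting. The density $p$ of $V_0$ is the normalized speed density.

**[H3]** If $\gamma=1$, then $R=\infty$ and, for some $\eta\in(0,1)$, the functions $A_0$, $1/A_0$ and $b_0$ have bounded holomorphic extensions to $\{|v|<\eta\}\cup\{|\arg v|<\eta\}$. Moreover $|\arg A_0(v)|\le|\arg v|$ when $|\arg v|<\eta$.

For $\gamma<1$, no analyticity and no growth condition at $r_1$ is required.

### 2.2 Spectral quantities

Put $J=\delta\bar V_0$ and $F(\lambda)=\mathbb Ee^{-\lambda J}$. Since $\mathbb Ee^{itX_\delta}=F(t^2/2)$, the laws of $X_\delta$ and $J$ determine each other.

With positive probability, $V$ stays in any given open subinterval during $[0,\delta]$. So the support of $J$ has endpoints $\delta r_0$ and $\delta r_1$, and the state space is identified. When studying $J$, we may therefore translate $V$ and **assume $r_0=0$**.

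Set $A=\sigma^2/2$ and $a=c/A_0(0)-\gamma\ge0$. Then $p(v)=v^ap_0(v)$, where
$$\frac{p_0'}{p_0}=\frac{b_0-A_0'}{A_0}+\frac cv\Big(\frac1{A_0}-\frac1{A_0(0)}\Big).\tag{2}$$
In particular, $p_0$ is positive and belongs to $C^2([0,R))$.

For $\lambda>0$, let $H_\lambda u=-Au''-bu'+\lambda vu$ be the self-adjoint operator in $L^2(p)$ associated with the form
$$\mathcal E_\lambda(u)=\int_0^R\big(A|u'|^2+\lambda v|u|^2\big)p\,dv.$$
The form domain consists of all locally absolutely continuous $u\in L^2(p)$ for which the integral is finite. This maximal domain corresponds to the reflection in [H2] (Chen and Fukushima 2012, Section 2.2.3). The Feynman–Kac formula reads
$$\mathbb E\exp\Big(-\lambda\int_0^tV_s\,ds\Big)=\langle e^{-tH_\lambda}1,1\rangle.\tag{3}$$

Let $\mu_0(\lambda)\le\mu_1(\lambda)\le\cdots$ be the min–max values of $H_\lambda$. When $\mu_j$ is a simple eigenvalue with real normalized eigenfunction $\phi_j$, put $w_j(\lambda)=\langle\phi_j,1\rangle^2\le1$.

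**Proposition 2.1.** *Assume [H1]–[H2].*

*(i) For $0<x<R$, as $\lambda\to\infty$,*
$$\lambda^{-1/2}\#\{j:\mu_j(\lambda)\le\lambda x\}\to\Phi(x):=\frac1\pi\int_0^x\sqrt{\frac{x-v}{A(v)}}\,dv.$$

*(ii) The spectrum below $\lambda R$ consists of isolated simple eigenvalues. The set $\{\lambda:\mu_j(\lambda)<\lambda R\}$ is a half-line, on which $\mu_j$ and $w_j$ are real analytic.*

*(iii) For $f\in C_c((0,R))$, $\sum_jw_jf(\mu_j/\lambda)\to\int fp$ as $\lambda\to\infty$.*

## 3 Identification of the drift and volatility

**Theorem 3.1.** *Let two models satisfy [H1]–[H3], possibly with different state spaces and different exponents $\gamma$. Suppose that, for one $\delta>0$, they give the same law to $X_\delta$, or equivalently to $\bar V_0$. Then they have the same state space, the same drift and the same function $\sigma^2$.*

The density of $X_\delta$ is even and analytic away from $0$, so its restriction to any open interval already suffices.

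The theorem follows from the four propositions below. A tilde marks the second model.

### 3.1 Separation of the spectral terms

Put $\tau=(2-\gamma)/(3-\gamma)\in[1/2,2/3]$. Sectors are taken on the Riemann surface of the logarithm.

**Proposition 3.1.** *Under [H1]–[H3], there are $\Theta>\pi/(2\tau)$, numbers $0<\alpha_0<\alpha_1<\cdots$ and numbers $\beta_j>0$ with the following properties. The functions $\mu_j$ and $w_j$ extend holomorphically to a sector $\{|\lambda|>\Lambda_j,\ |\arg\lambda|<\Theta\}$. Uniformly in this sector,*
$$\mu_j(\lambda)\sim\alpha_j\lambda^\tau,\qquad w_j(\lambda)=O(1)\qquad(|\lambda|\to\infty).$$
*On the positive axis, $w_j(\lambda)\sim\beta_j\lambda^{-(a+1)/(3-\gamma)}$.*

**Proposition 3.2.** *Under the assumptions of Theorem 3.1, $\gamma=\tilde\gamma$ and $\alpha_j=\tilde\alpha_j$ for all $j$. Moreover,*
$$w_j(\lambda)e^{-\delta\mu_j(\lambda)}=\tilde w_j(\lambda)e^{-\delta\tilde\mu_j(\lambda)}\quad\text{whenever }\max\big(\mu_j(\lambda),\tilde\mu_j(\lambda)\big)<\lambda R.\tag{4}$$

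### 3.2 Result for the diffusion coefficient

**Proposition 3.3.** *Under the assumptions of Theorem 3.1, $A=\tilde A$.*

Here (4) is used with $j$ of order $\sqrt\lambda$. If $A\ne\tilde A$, some eigenvalues differ by a quantity of order $\lambda$, and the weights cannot compensate for this.

### 3.3 Result for the drift

**Proposition 3.4.** *Under the assumptions of Theorem 3.1, $p=\tilde p$, and hence $b=\tilde b$.*

This step is more delicate, because a change of drift affects both factors in (4) at the same order. Exact compensation leads to a nonlinear Abel equation, whose nontrivial solutions are excluded by a maximum principle.

## 4 A data driven estimator from unordered returns

In this section, $V$ is reflected on a known compact interval. For an integer $M\ge1$, let $\mathcal K_M$ be the set of pairs $\theta=(b,\sigma^2)$ such that $\|b\|_{C^1}\le M$, $\|\sigma^2\|_{C^2}\le M$, $\sigma^2\ge1/M$, and $b'$ and $(\sigma^2)''$ are $M$-Lipschitz. These models satisfy [H1]–[H3] with $\gamma=c=0$.

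With $D_i=X_{i\delta}-X_{(i-1)\delta}$, define the contrast
$$\Gamma_n(\theta)=\int_0^1\Big(\frac1n\sum_{i=1}^n\cos(tD_i)-F_\theta(t^2/2)\Big)^2dt.$$
Choose measurable minimizers
$$\hat\theta_M\in\arg\min_{\mathcal K_M}\Gamma_n,\qquad \hat M\in\arg\min_{M\ge1}\big[\Gamma_n(\hat\theta_M)+M/\sqrt n\big].$$
The estimator $\hat\theta_{\hat M}$ depends only on the empirical distribution of the returns.

**Theorem 4.1.** *If $\theta\in\bigcup_M\mathcal K_M$ and $\delta$ is fixed, then $\hat\theta_{\hat M}\to\theta$ in probability in $C^1\times C^2$.*

## 5 Examples

1. **Reflected diffusions.** The case $\gamma=c=0$ contains all diffusions reflected on a compact interval with $b\in C^1$ and $0<\sigma^2\in C^2$. This is the type of model studied by Gobet et al. (2004).
2. **Models with a floor.** Each of the four examples of Comte et al. (2007) is covered once a reflecting lower barrier is placed anywhere inside its state space.
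3. **Inaccessible lower boundary.** If $c\ge A_0(0)$, the process never reaches $r_0$. So the result does not depend on the presence of reflection.
4. **Square-root diffusions.** The Cox–Ingersoll–Ross process under Feller's condition has $\gamma=1$ and constant $A_0,b_0$. It is covered without a barrier. The assumptions still hold after adding $vP(v)e^{-v}$ to the drift, for any real polynomial $P$. One may also multiply $\sigma^2$ by $\exp(sP_1(v)e^{-v})$, for any real polynomial $P_1$ and small enough $s$.

Some restriction on the diffusion is needed for the statement about $\bar V_0$. For an Ornstein–Uhlenbeck process on $\mathbb R$, which has three parameters, the law of $\bar V_0$ is Gaussian and has only two.

## 6 Discussion of the assumptions and proofs

Below, $C$ and $\kappa$ denote positive constants that may change from line to line. We use analytic perturbation theory for isolated eigenvalues as in Kato (1976, Chapters IV and VII).

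### 6.1 Discussion of the assumptions

A self-adjoint problem naturally extends to $|\arg\lambda|<\pi$. This is wide enough for our argument exactly when $\tau>1/2$, that is, when $\gamma<1$. The square-root case is critical, and [H3] is used only to go slightly past the angle $\pi$.

Our class differs from the one defined by [A1]–[A2] of Comte et al. (2007). We do not treat $\gamma=1$ without [H3], or $\gamma>1$. Theorem 3.1 covers the law of $\hat{\bar V}_0$ for $k=1$ and its limit $\bar V_0$, but not the intermediate values of $k$. No rate is claimed in Theorem 4.1.

### 6.2 Proof of Proposition 2.1

(i) Use Dirichlet–Neumann bracketing at points $s<x<x'<R$. The interval $(x',R)$ contributes no spectrum below $\lambda x'$. On $(s,x')$, the Weyl law for regular Sturm–Liouville problems applies.

On $(0,s)$, the functions $A$ and $p$ are comparable to $v^\gamma$ and $v^a$, uniformly for small $s$. The corresponding Bessel operator has eigenvalues of order $s^{\gamma-2}j^2$. This interval therefore contributes at most $C(1+\sqrt\lambda\,s^{1-\gamma/2})$ eigenvalues. Letting $s\to0$ proves (i). The same bracketing shows that the spectrum below $\lambda R$ is discrete.

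(ii) Testing the eigenvalue equation against functions that are constant near $0$ gives
$$(Ap\phi')(v)=\int_0^v(\lambda s-\mu)\phi(s)p(s)\,ds.\tag{5}$$
Finite energy implies $\phi=O(v^{-(a+1)/2})$. Each substitution in (5) improves this exponent by a fixed amount, until $\phi$ is bounded and $\phi'=O(v^{1-\gamma})$. Then (5) is a Volterra equation, and $\phi(0)$ determines $\phi$. So $\phi(0)\neq0$ and the eigenvalue is simple. This argument is unchanged if a bounded potential is added.

By min–max, $\mu_j(\lambda)/\lambda$ is nonincreasing, which together with (i) gives the half-line. The forms $\mathcal E_\lambda$ have a common domain and are affine in $\lambda$, which gives analyticity.

(iii) By (3), the spectral measure of $H_\lambda/\lambda$ for the vector $1$ has Laplace transform $\mathbb E\exp(-\lambda\int_0^{t/\lambda}V_s\,ds)$. This tends to $\mathbb Ee^{-tV_0}$. ∎

### 6.3 The limit operator

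For $|\arg\zeta|<\pi$, let
$$T_{0,\zeta}u=-A_0(0)y^\gamma u''-cy^{\gamma-1}u'+\zeta yu\qquad\text{in }L^2((0,\infty),y^ady).$$
It is defined by the form $\int(A_0(0)y^\gamma|u'|^2+\zeta y|u|^2)y^ady$ on its maximal domain. Since $\gamma\le1$, a cutoff argument shows that functions of bounded support are dense in this domain. Steps 2 and 3 of Section 6.4 show that the resolvent is compact and that the eigenfunctions decay exponentially.

Let $0<\alpha_0<\alpha_1<\cdots$ be the eigenvalues of $T_{0,1}$; they are simple by the argument following (5). Let $\varphi_j$ be real normalized eigenfunctions, with $\varphi_0>0$. The next lemma uses a comparison of areas in the spirit of Makai (1952).

**Lemma 6.1.** *We have $\varphi_0'<0$ on $(0,\infty)$, and $\int_0^\infty\varphi_jy^ady\ne0$ for every $j$.*

*Proof.* Write $\varphi=\varphi_j$, $g=\alpha_j-y$, $N=A_0(0)y^{2a+\gamma}$ and $\psi=Ny^{-a}\varphi'$. Then $\psi(0)=0\neq\varphi(0)$, and
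$$\psi'=-gy^a\varphi,\qquad(\psi^2)'=-Ng\,(\varphi^2)'.\tag{6}$$
For $y\ge\alpha_j$, integration by parts gives
$$-\varphi\psi(y)=\int_y^\infty\big(Ns^{-a}\varphi'^2-gs^a\varphi^2\big)ds>0.$$
We may thus assume $\varphi>0>\psi$ on $[\alpha_j,\infty)$, where $\varphi$ decreases to $0$.

On $[0,\alpha_j)$, the zeros of $\psi$ and $\varphi$ alternate. Denote them by $0=t_0<\dots<t_{2n}$, with even indices for $\psi$. The last is a zero of $\psi$ because $\varphi\psi(\alpha_j)<0$. For $j=0$ we have $n=0$, which gives the first claim.

Put $t_{2n+1}=\infty$ and $I_i=\int_{t_i}^{t_{i+1}}|\varphi|y^ady$. We show that $I_i$ is nondecreasing.

If $i$ is odd, the integrals of $g|\varphi|y^a$ over the two intervals adjacent to $t_i$ both equal $|\psi(t_i)|$. Since $g$ is positive and decreasing there, $I_{i-1}<I_i$.

If $i\ge2$ is even, put $t=t_i$. As $N$ is nondecreasing and $g$ is decreasing, (6) gives
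$$\psi(y)^2\ge N(y)g(t)\big(\varphi(t)^2-\varphi(y)^2\big)\quad\text{on }(t_{i-1},t),$$
and the reverse inequality on $(t,t_{i+1})$. Using $|\varphi|y^ady=N|\varphi|\,|d\varphi|/|\psi|$, we obtain
$$I_{i-1}\le|\varphi(t)|\sqrt{N(t)/g(t)}\le I_i.$$

Up to sign, $\int\varphi y^a$ is therefore the alternating sum of the strictly increasing positive numbers $I_0,\ I_1+I_2,\ \dots,\ I_{2n-1}+I_{2n}$. It is not zero. ∎

### 6.4 Proof of Proposition 3.1

**Step 1: scaling.** Put $v=\epsilon y$ and $\lambda=\zeta\epsilon^{\gamma-3}$, with $|\epsilon|$ small and $1/2<|\zeta|<2$. Then $\epsilon^{2-\gamma}H_\lambda$ becomes
$$T_{\epsilon,\zeta}u=-y^\gamma A_0(\epsilon y)u''-y^{\gamma-1}\big(c+\epsilon yb_0(\epsilon y)\big)u'+\zeta yu.$$
We realize this operator in a space $L^2(m)$ through the form
$$t(u,f)=\int\big(y^\gamma A_0(\epsilon y)u'\bar f'+d(y)u'\bar f+\zeta yu\bar f\big)m\,dy,$$
in two ways.

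- **(a)** For any $\gamma$, take $\epsilon>0$ and $|\arg\zeta|<\vartheta$, where $\vartheta<\pi$ is fixed. Put $m=y^ap_0(\epsilon y)/p_0(0)$ on $(0,R/\epsilon)$, and $d=0$.
- **(b)** For $\gamma=1$, take $|\arg\epsilon|<\eta/2$ and $|\arg\zeta|<\pi-3\eta/4$. Put $m=y^a$ on $(0,\infty)$, and $d=-\epsilon y\,(A_0p_0'/p_0)(\epsilon y)$.

In (b), [H3], (2) and Cauchy's estimate show that $(p_0'/p_0)(\epsilon y)$ is bounded. Hence $|d|\le C|\epsilon|y$ and $|p_0(\epsilon y)|\le Ce^{C|\epsilon|y}$.

In both cases, the form domain is defined by the finiteness of
$$\mathcal N(u)=\int\big(y^\gamma|A_0(\epsilon y)||u'|^2+(1+y)|u|^2\big)m\,dy.$$
The numbers $1$, $\zeta$ and $A_0(\epsilon y)$, $y>0$, lie in a common sector whose opening stays uniformly below $\pi$. The term in $d$ is $O(|\epsilon|)\mathcal N(u)$. So, for small $|\epsilon|$,
$$\big|t(u,u)+\|u\|^2\big|\ge\mathcal N(u)/C.\tag{7}$$
By the Lax–Milgram theorem, $(T_{\epsilon,\zeta}+1)^{-1}$ exists. It is holomorphic in $\zeta$, and also in $\epsilon$ in case (b).

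**Step 2: convergence of resolvents.** Embed $L^2(m)$ in $L^2(0,\infty)$ by $u\mapsto u\sqrt m$, extended by zero. Let $K_{\epsilon,\zeta}$ be the above inverse on this subspace, and zero on its orthogonal complement.

Let $\epsilon_n\to0$, $\zeta_n\to\zeta$ and $f_n\rightharpoonup f$, and write $K_{\epsilon_n,\zeta_n}f_n=u_n\sqrt{m_n}$. By (7), $\mathcal N(u_n)\le C$. Along a subsequence, $u_n\to u$ locally uniformly on $(0,\infty)$, and $y^{(a+\gamma)/2}u_n'$ converges weakly in each $L^2(0,Y)$. Moreover,
$$|u_n(y)|^2\le C\Big(1+\int_y^1s^{-a-\gamma}ds\Big)\quad(y\le1),\qquad\int_{y>Y}|u_n|^2m_n\le C/Y.$$
The first bound is integrable against $y^a$. Hence $u_n\sqrt{m_n}\to uy^{a/2}$ strongly. By lower semicontinuity, $u$ is in the limit form domain. Test functions of bounded support then identify the limit as $K_{0,\zeta}f$.

The same argument with $\epsilon_n=0$ shows that $K_{0,\zeta}$ is compact. Together, these facts give
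$$\|K_{\epsilon,\zeta}-K_{0,\zeta}\|\to0\quad(\epsilon\to0),\quad\text{uniformly in }\zeta.\tag{8}$$

For $s>0$, a dilation shows that $T_{0,s\zeta}$ is unitarily equivalent to $s^\tau T_{0,\zeta}$. Locally in $\zeta$, the eigenvalues of $\zeta^{-\tau}T_{0,\zeta}$ inside a small circle are the roots of a monic polynomial with holomorphic coefficients. These coefficients are constant along rays, hence constant. Thus $\zeta^\tau\alpha_j$ is an algebraically simple eigenvalue of $T_{0,\zeta}$ for every $\zeta$.

The corresponding eigenfunction $u_0$ satisfies $\int u_0^2y^a\ne0$, since $\bar u_0$ is the eigenfunction of the adjoint.

By (8), for small $|\epsilon|$, the operator $T_{\epsilon,\zeta}$ has exactly one eigenvalue $z(\epsilon,\zeta)$ near $\zeta^\tau\alpha_j$. It is simple, is holomorphic in the complex parameters, and tends uniformly to $\zeta^\tau\alpha_j$. Its normalized eigenfunction $u$ converges to $u_0$, up to a phase. For real parameters in (a), the operators are self-adjoint, and (8) with min–max gives $z=\epsilon^{2-\gamma}\mu_j(\lambda)$.

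**Step 3: decay.** Let $\Psi=\kappa\min(y,Y)$ and $U=e^\Psi u$. In (a), take $Y=R'/\epsilon$ for a fixed $0<R'<R$. In (b), and for the limit operator, $Y$ is arbitrary.

Test the eigenvalue equation against $e^{2\Psi}u$. Since $y^\gamma\le1+y$ and $A_0(\epsilon y)$ is bounded on $(0,Y)$, we get
$$\big|t(U,U)-z\|U\|^2\big|\le C\kappa\,\mathcal N(U).$$
For a small fixed $\kappa$, (7) yields $\mathcal N(U)\le C\|U\|^2$. The part of $\|U\|^2$ over $y>2C$ is absorbed by the left side. Hence
$$\mathcal N(e^\Psi u)\le C.\tag{9}$$
When $Y$ is arbitrary, we let $Y\to\infty$.

For real parameters, (9) shows that the eigenfunction of (b) belongs to the form domain of (a). Multiplying test functions of bounded support by $p_0(\epsilon y)$ shows that it is an eigenfunction for (a). So the two realizations give the same $z$ and proportional eigenfunctions.

**Step 4: weights.** Define
$$\omega(\epsilon,\zeta)=\epsilon^{a+1}\,\frac{\big(\int u\,y^ap_0(\epsilon y)\,dy\big)^2}{\int u^2\,y^ap_0(\epsilon y)\,dy}.$$
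This does not depend on the normalization of $u$, and it equals $w_j(\lambda)$ for real parameters.

By (9) and Cauchy–Schwarz, both integrals have uniformly small tails. In (a), this uses $\int_{y>R'/\epsilon}e^{-2\Psi}m\le C\epsilon^{-a-1}e^{-2\kappa R'/\epsilon}$. In (b), it uses $|p_0(\epsilon y)|\le Ce^{\kappa y/2}$ for small $|\epsilon|$.

Choosing $u$ locally holomorphic, we see that $\omega$ is holomorphic in the complex parameters. Furthermore, uniformly in $\zeta$,
$$\epsilon^{-a-1}\omega\to p_0(0)\,\frac{(\int u_0y^a)^2}{\int u_0^2y^a}.$$
For $\zeta=1$, this limit is a number $\beta_j$, which is positive by Lemma 6.1.

**Step 5: return to $\lambda$.** For real parameters, $\epsilon^{\gamma-2}z$ and $\omega$ depend only on $\lambda$. By the identity theorem, they are invariant under $(\epsilon,\zeta)\mapsto(s\epsilon,s^{3-\gamma}\zeta)$ for $s$ near $1$, with $s$ real in (a) and complex in (b). They are therefore locally holomorphic functions of $\lambda$ alone.

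Represent $\lambda$ by taking $|\zeta|=1$, with $\arg\zeta$ and $\arg\epsilon$ proportional to $\arg\lambda$. If $\gamma<1$, (a) gives every $\Theta<\pi$, and $\pi/(2\tau)<\pi$. If $\gamma=1$, then $\arg\lambda=\arg\zeta-2\arg\epsilon$, and (b) gives $\Theta=\pi+\eta/4>\pi/(2\tau)$. ∎

### 6.5 Proof of Proposition 3.2

**Lemma 6.2.** *Let $h$ be holomorphic on $\{|\lambda|>\Lambda,\ |\arg\lambda|<\Theta\}$, with $\tau\Theta>\pi/2$. Suppose that $\log^+|h|=o(|\lambda|^\tau)$ uniformly, and that $h=O(e^{-\kappa\lambda^\tau})$ on the positive axis. Then $h=0$.*

*Proof.* Choose $\pi/2<\vartheta<\min(\pi,\tau\Theta)$. For large $\xi_0$, the function $G(\xi)=e^{\kappa\xi}h((\xi_0+\xi)^{1/\tau})$ is holomorphic and of exponential type on $|\arg\xi|\le\vartheta$. It is bounded on the positive axis and decays exponentially on the rays $\arg\xi=\pm\vartheta$.

By the Phragmén–Lindelöf theorem in the two sectors of opening $\vartheta<\pi$, $G$ is bounded. On the half-plane $\vartheta-\pi<\arg\xi<\vartheta$, it is thus a bounded holomorphic function whose logarithmic boundary integral is $-\infty$. Hence $G=0$. ∎

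By (3) and the spectral theorem, for each $j$ and large real $\lambda$,
$$F(\lambda)-\sum_{i<j}w_ie^{-\delta\mu_i}=w_je^{-\delta\mu_j}+O(e^{-\delta\mu_{j+1}}).\tag{10}$$
By Proposition 3.1, the logarithm of this quantity is equivalent to $-\delta\alpha_j\lambda^\tau$. The case $j=0$ gives $\tau=\tilde\tau$, so $\gamma=\tilde\gamma$.

Suppose that (4) holds for all indices $i<j$ and large $\lambda$. The left sides of (10) then agree for the two models. Hence $\alpha_j=\tilde\alpha_j$, and
$$h:=w_j-\tilde w_je^{\delta(\mu_j-\tilde\mu_j)}=O(e^{-\kappa\lambda^\tau})$$
on the positive axis. In the smaller of the two sectors, $\mu_j-\tilde\mu_j=o(|\lambda|^\tau)$. So Lemma 6.2 gives $h=0$.

By induction, (4) holds for each $j$ and large $\lambda$. Proposition 2.1(ii) extends it to the stated range. ∎

### 6.6 Proof of Proposition 3.3

The functions $\Phi$ and $\tilde\Phi$ are continuous and strictly increasing, and vanish at $0$. Suppose that $\{\Phi>\tilde\Phi\}$ is not empty. Take $x$ slightly to the right of the left endpoint of one of its components. Then $\Phi(x)=\tilde\Phi(x')$ for some $x'\in(x,R)$.

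By Proposition 2.1(iii), the eigenvalues with $\mu_j/\lambda$ in a small fixed neighbourhood of $x$ have total weight bounded below. By (i), there are $O(\sqrt\lambda)$ of them. We can therefore choose $j=j(\lambda)$ with $\mu_j/\lambda\to x$ and $w_j\ge1/\lambda$.

By (i), $j/\sqrt\lambda\to\Phi(x)$, and so $\tilde\mu_j/\lambda\to x'$. Now (4) gives
$$\tilde w_j\ge\lambda^{-1}e^{\delta(x'-x+o(1))\lambda}\to\infty,$$
which is impossible.

By symmetry, $\Phi=\tilde\Phi$. Since $\Phi$ is a constant multiple of a fractional integral of $A^{-1/2}$, it follows that $A=\tilde A$. ∎

### 6.7 Proof of Proposition 3.4

We now know that $A=\tilde A$. Put
$$\rho=\sqrt{\tilde p/p},\qquad Q=(A\rho''+b\rho')/\rho.$$
We use three lemmas, proved in Section 6.8.

**Lemma 6.3.** *The function $\rho$ is positive and $C^2$ on $[0,R)$. The function $Q$ is continuous on $[0,R)$, and $Ap\rho'=O(v^{a+1})$ at $0$.*

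For $0<x<R$, define
$$Z(x)=\int_0^x\frac{dv}{\sqrt{A(v)(x-v)}},\qquad\bar Q(x)=\frac1{Z(x)}\int_0^x\frac{Q(v)\,dv}{\sqrt{A(v)(x-v)}}.$$

**Lemma 6.4.** *Along any sequence $(\lambda,j)$ with $\lambda\to\infty$ and $\mu_j/\lambda\to x\in(0,R)$, we have $\tilde\mu_j-\mu_j\to\bar Q(x)$.*

**Lemma 6.5.** *If $2\log\rho=\delta\bar Q$ on $(0,R)$, then $\rho>1$ everywhere, or $\rho<1$ everywhere, or $\rho=1$ everywhere.*

Let $f\in C_c((0,R))$. Since $\Phi=\tilde\Phi$, whenever one of $\mu_j/\lambda$ and $\tilde\mu_j/\lambda$ lies in the support of $f$ and $\lambda$ is large, both lie in a fixed compact subset of $(0,R)$. So (4) gives
$$\sum_j\tilde w_jf(\tilde\mu_j/\lambda)=\sum_jw_je^{\delta(\tilde\mu_j-\mu_j)}f(\tilde\mu_j/\lambda).$$
By compactness, the convergence in Lemma 6.4 is uniform over these indices. Proposition 2.1(iii) then yields $\int f\tilde p=\int fe^{\delta\bar Q}p$, that is, $2\log\rho=\delta\bar Q$.

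Since $\int\rho^2p=\int p=1$, Lemma 6.5 forces $\rho=1$. Thus $p=\tilde p$, and $b=(Ap)'/p=\tilde b$. This proves Proposition 3.4 and Theorem 3.1. ∎

### 6.8 Proofs of Lemmas 6.3–6.5

**Proof of Lemma 6.3.** Suppose $\tilde c>c$, so that $\tilde a>a$. Near $0$, $\tilde\varphi_0$ is bounded and $\tilde\varphi_0'=O(y^{1-\gamma})$. So $\tilde\varphi_0$ belongs to the form domain of $T_{0,1}$. The variational principle and Lemma 6.1 give
$$(\alpha_0-\tilde\alpha_0)\int\tilde\varphi_0^2y^a\le(\tilde c-c)\int y^{a+\gamma-1}\tilde\varphi_0\tilde\varphi_0'<0.$$
This contradicts Proposition 3.2. By symmetry, $c=\tilde c$ and $a=\tilde a$. Hence $\rho$ is positive and $C^2$ on $[0,R)$, with $2\rho'/\rho=(\tilde b_0-b_0)/A_0$.

If $\gamma=1$, then $b$ is continuous at $0$ and the lemma follows. If $\gamma<1$, it suffices to prove $\rho'(0)=0$.

Suppose that $\tilde b_0(0)>b_0(0)$. Let $\phi=\tilde\phi_0$, and let $\chi$ be a smooth cutoff, equal to $1$ near $0$ and compactly supported in $[0,R)$. Using $\chi\phi$ as a trial function for $H_\lambda$ gives
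$$(\mu_0-\tilde\mu_0)\int\chi^2\phi^2p\le\int A\chi'^2\phi^2p+\int G\,v^\gamma\phi\phi'\tilde p,\qquad G=\chi^2(\tilde b_0-b_0)\rho^{-2}.$$
The first two integrals are $O(1)$.

Rescale the third with $\epsilon=\lambda^{-1/(3-\gamma)}$. By Step 2 of Section 6.4, on each $(0,Y)$ the rescaled ground state converges strongly and its derivative weakly, in the weighted spaces used there. The bound on $\mathcal N$ makes the rescaled tail $O(Y^{(\gamma-1)/2})$. The third integral therefore equals
$$\epsilon^{\gamma-1}\Big(G(0)\int y^{a+\gamma}\varphi_0\varphi_0'\,dy+o(1)\Big),$$
which tends to $-\infty$.

Hence $\tilde\mu_0-\mu_0\to\infty$. But $\delta(\tilde\mu_0-\mu_0)=\log(\tilde w_0/w_0)$ is bounded, by (4) and Proposition 3.1. This contradiction and symmetry give $\tilde b_0(0)=b_0(0)$, so $\rho'(0)=0$. ∎

**Proof of Lemma 6.4.** By Proposition 2.1(i), $j=O(\sqrt\lambda)$ and $\tilde\mu_j/\lambda\to x$. Fix $x<x_1<x_2<R$. Let $H^D$ be the operator on $(0,x_2)$ with a Dirichlet condition at $x_2$, and let $\mu_j^D\ge\mu_j$ be its eigenvalues.

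*Localization.* Let $\Psi$ equal $0$ up to $(x+x_1)/2$, equal $\kappa\sqrt\lambda$ beyond $x_1$, and be affine in between. For $i\le j$, testing against $e^{2\Psi}\phi_i$ gives
$$\int(\lambda v-\mu_i-A\Psi'^2)e^{2\Psi}\phi_i^2p\le0.$$
For small $\kappa$, it follows that $\int_{x_1}^R\phi_i^2p\le Ce^{-2\kappa\sqrt\lambda}$.

Let $\chi$ be a smooth cutoff, equal to $1$ on $[0,x_1]$ and to $0$ beyond $x_2$. For real unit vectors $u$ in the span of $\phi_0,\dots,\phi_j$, we then have, uniformly,
$$\|\chi u\|^2=1+o(1/\lambda),\qquad\mathcal E_\lambda(\chi u)=\langle H_\lambda u,\chi^2u\rangle+\int A\chi'^2u^2p\le\mu_j+o(1).$$
By min–max, $\mu_j^D=\mu_j+o(1)$. The same holds for the second model.

*Comparison.* By Lemma 6.3 and integration by parts, on the Dirichlet form domain,
$$\tilde{\mathcal E}_\lambda(u)=\mathcal E_\lambda(\rho u)+\int Q\,(\rho u)^2p.$$
The boundary term at $0$ is $O(v^{a+1}u^2)$, which tends to zero along a sequence because $u\in L^2(p)$. So $\tilde H^D$ is unitarily equivalent to $H^D+Q$. First order perturbation theory gives
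$$\tilde\mu_j^D-\mu_j^D=\int_0^1\!\int Qu_s^2\,p\,dv\,ds,$$
where $u_s$ is the normalized eigenfunction of index $j$ of $H^D+sQ$. By dominated convergence, it suffices to show for each fixed $s$ that, weakly,
$$u_s^2p\,dv\ \to\ \frac{\mathbf 1_{(0,x)}(v)\,dv}{Z(x)\sqrt{A(v)(x-v)}}.\tag{11}$$

*The limit measure.* Write $u=u_s$ and let $\mu\sim\lambda x$ be its eigenvalue. Along a subsequence, $u^2p\,dv\to\nu$ and $\lambda^{-1}Au'^2p\,dv\to\nu_1$ on $[0,x_2]$. Testing the equation against $fu$, for $f\in C^1$, gives $\nu_1=(x-v)\nu$. In particular, the probability measure $\nu$ is supported in $[0,x]$.

Now let $f\in C^1$ vanish at $0$ and near $x_2$. Multiply the equation by $fu'p$ and integrate. By the bounds following (5), there are no boundary terms, and
$$\int\Big(f'-f\frac{(Ap)'}{Ap}\Big)Au'^2p=-\int\big(f(\mu-\lambda v)p\big)'u^2+O(\sqrt\lambda).$$
The functions $fA'/A$ and $fp'/p$ extend continuously to $0$. Dividing by $\lambda$ and passing to the limit gives
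$$\int\Big[\Big(2f'-f\frac{A'}A\Big)(x-v)-f\Big]d\nu=0.\tag{12}$$

On $(0,x)$, the bracket equals $2\sqrt{A(v)(x-v)}\,\big(f\sqrt{(x-v)/A}\big)'$. So, on this interval, $\nu$ is a multiple of the measure in (11). That part contributes zero to (12) for every admissible $f$. What remains is
$$(2-\gamma)xf'(0)\,\nu\{0\}-f(x)\,\nu\{x\}=0.$$
Since $f'(0)$ and $f(x)$ are arbitrary, both atoms vanish. This proves (11). ∎

**Proof of Lemma 6.5.** Put $\ell=(2/\delta)\log\rho=\bar Q$. Letting $x\to0$ gives $Q(0)=\ell(0)$. The definition of $Q$ and Lemma 6.3 give
$$\rho'(x)=\frac1{A(x)p(x)}\int_0^xQ\rho p\,dv.\tag{13}$$
Fix $x\in(0,R)$. Since $\ell=\bar Q$, Fubini's theorem gives, for every $y\in(0,R)$,
$$\int_0^y\frac{(\ell(s)-\ell(x))Z(s)}{\sqrt{y-s}}\,ds=\pi\int_0^y\frac{Q(v)-\ell(x)}{\sqrt{A(v)}}\,dv.$$
The function $\ell$ is $C^1$, and $Z$ is bounded near $0$ because $\gamma\le1$. We may therefore take the right derivative at $y=x$, which gives
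$$Q(x)=\ell(x)+\frac{\sqrt{A(x)}}{2\pi}\int_0^x\frac{\ell(x)-\ell(s)}{(x-s)^{3/2}}\,Z(s)\,ds.\tag{14}$$

Suppose $\ell(0)>0$. If $Q$ had a first zero $x$, then $\ell$ would increase on $[0,x]$ by (13), and (14) would give $Q(x)>0$. So $Q>0$ everywhere, $\ell$ increases, and $\rho>1$. Reversing the signs, $\ell(0)<0$ implies $\rho<1$.

Suppose finally that $\ell(0)=0$. Let $x_0\in[0,R)$ be such that $Q=0$ on $[0,x_0]$; the value $x_0=0$ qualifies. By (13), $\ell=0$ on $[0,x_0]$. For small $h>0$, put $q=\sup_{[0,x_0+h]}|Q|$. By (13), $|\ell'|\le Cq$ on this interval, and so
$$|\ell(x)-\ell(s)|\le Cq\min(x-s,h),\qquad0\le s\le x\le x_0+h.$$
Then (14) gives $q\le C\sqrt h\,q$, so $q=0$ for small $h$. By continuation, $Q=0$ and $\rho=1$ on $[0,R)$. ∎

### 6.9 Proof of Theorem 4.1

Each $\mathcal K_M$ is compact in $C^1\times C^2$. The stationary density depends continuously on $\theta$. So does the law of the reflected diffusion, by the Lipschitz property of the Skorokhod map and Gronwall's lemma.

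Hence $\theta\mapsto(t\mapsto F_\theta(t^2/2))$ is continuous from $\mathcal K_M$ to $L^2(0,1)$. It is injective, by Theorem 3.1 and the analyticity of $F_\theta$. It is therefore a homeomorphism onto its image.

Let the true value $\theta$ lie in $\mathcal K_{M_0}$. Given $V$, the returns are independent, and the conditional mean of $\cos(tD_i)$ depends only on the path over $[(i-1)\delta,i\delta]$. The generator has a spectral gap, so the covariances of these variables decay geometrically, uniformly in $t$. Thus $\mathbb E\Gamma_n(\theta)=O(1/n)$.

By definition of the estimator,
$$\Gamma_n(\hat\theta_{\hat M})+\hat M/\sqrt n\le\Gamma_n(\theta)+M_0/\sqrt n.$$
So $\mathbb P(\hat M\le M_0)\to1$, and $\Gamma_n(\hat\theta_{\hat M})\to0$ in probability. By the triangle inequality, $F_{\hat\theta_{\hat M}}(t^2/2)\to F_\theta(t^2/2)$ in $L^2(0,1)$, in probability. The homeomorphism on $\mathcal K_{M_0}$ gives the result. ∎

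## References

Agmon, S. (1982). *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations.* Princeton University Press.

Aguilar, J. and Combes, J.-M. (1971). A class of analytic perturbations for one-body Schrödinger Hamiltonians. *Comm. Math. Phys.* 22.

Bal, G. and Chou, T. (2004). On the reconstruction of diffusions from first-exit time distributions. *Inverse Problems* 20.

Bennewitz, C. (2001). A proof of the local Borg–Marchenko theorem. *Comm. Math. Phys.* 218.

Chen, Z.-Q. and Fukushima, M. (2012). *Symmetric Markov Processes, Time Change, and Boundary Theory.* Princeton University Press.

Colin de Verdière, Y. (2011). A semi-classical inverse problem II: reconstruction of the potential. *Progr. Math.* 292.

Comte, F. and Genon-Catalot, V. (2006). Penalized projection estimator for volatility density. *Scand. J. Statist.* 33.

Comte, F., Genon-Catalot, V. and Rozenholc, Y. (2007). Nonparametric estimation for a stochastic volatility model. arXiv:0712.3735.

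van Es, B., Spreij, P. and van Zanten, H. (2003). Nonparametric volatility density estimation. *Bernoulli* 9.

Genon-Catalot, V., Jeantheau, T. and Larédo, C. (2000). Stochastic volatility models as hidden Markov models and statistical applications. *Bernoulli* 6.

Gobet, E., Hoffmann, M. and Reiß, M. (2004). Nonparametric estimation of scalar diffusions based on low frequency data. *Ann. Statist.* 32.

Hansen, L. P., Scheinkman, J. A. and Touzi, N. (1998). Spectral methods for identifying scalar diffusions. *J. Econometrics* 86.

Kato, T. (1976). *Perturbation Theory for Linear Operators*, 2nd ed. Springer.

Kow, P. E. and Kow, P.-Z. (2026). On the identification of the variation of the volatility process from European option prices. arXiv:2612.04789.

Makai, E. (1952). On a monotonic property of certain Sturm–Liouville functions. *Acta Math. Acad. Sci. Hungar.* 3.

Nickl, R. (2024). Consistent inference for diffusions from low frequency measurements. *Ann. Statist.* 52.

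Simon, B. (1970). Coupling constant analyticity for the anharmonic oscillator. *Ann. Physics* 58.

Yu, P. and Li, Q. (2026). On the identifiability of autonomous stochastic differential equations from time marginals. arXiv:2612.19814.
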